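# Learning Robust Markov Games with Large State Spaces from Adversarial Environments: KL Uncertainty and the Limit of Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Markov games (RMGs) ask for equilibria that withstand a shift of the transition kernel within an uncertainty set. Gai and Shi recently proposed an online protocol in which the learner submits value functions and samples from the corresponding worst-case environment. They used it to break the curse of multiagency for total variation sets under linear function approximation. We study which other uncertainty sets can be learned in this protocol.

To every convex uncertainty set that respects data processing we attach one function $\kappa$. Our algorithm finds an $\varepsilon$-robust coarse correlated equilibrium from a number of episodes that is polynomial in the number of agents, the dimension, the horizon, $1/\varepsilon$ and $1/\kappa$. This number is polylogarithmic in the number of actions and independent of the number of states. For every support-preserving set, we prove that a nearly linear dependence on $1/\kappa$ is necessary.

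In particular, Kullback–Leibler (KL) sets are polynomially learnable with no coverage assumption and no lower bound on transition probabilities, although a generative model needs $e^{\Omega(1/\varepsilon)}$ samples. For superlinear $f$-divergences given by explicit formulas, the exact threshold for polynomial learnability moves from $f(x)\ge x^{1+a}$ with a generative model to $f(x)\ge x(\log x)^a$ with an adversarial environment.

## 1 Introduction

Markov games are the standard model of multi-agent reinforcement learning (MARL). Their equilibria can be sensitive to errors in the dynamics, which motivates RMGs: each agent evaluates a policy under the least favorable kernel near a nominal one. A scalable algorithm for RMGs must handle large state spaces. It must also avoid the *curse of multiagency*, a sample complexity that is exponential in the number of agents.

Gai and Shi (2026) address both requirements for total variation (TV) sets around a linear nominal kernel. Their online protocol models adversarial training. The learner supplies a value function, and the environment draws the next state from the worst-case kernel for that function. Their algorithm uses these adversarial transitions to reach relevant states, and estimates the model from nominal transitions.

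This works for TV because an additive error in the nominal kernel causes a comparable error in the robust value. Other sets behave differently. A KL ball of radius $\sigma$ can inflate an event of nominal probability about $e^{-\sigma/\varepsilon}$ to probability $\varepsilon$. Existing KL guarantees therefore involve instance-dependent quantities, such as the smallest positive transition probability $p_{\min}$, which is useless in a large state space. An adversarial environment can expose rare events. However, the learner must then generalize exponentially small probabilities to states it has never seen, while the relevant events change with every new equilibrium. We ask:

> *For which uncertainty sets does an adversarial environment make robust equilibria learnable with large state spaces and many agents?*

Let $n$ be the number of agents, $A$ the largest individual action count, $H$ the horizon and $D$ the model dimension. Let $g(p)$ be the largest probability that the uncertainty set can give to an event of nominal probability $p$. For support-preserving sets, the answer is determined by
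$$\kappa(\eta)=\inf\big\{\tfrac12\,p\,(1+g'(p)):\ g(p)\ge\eta\big\}.$$
This measures how visible a constant-factor change in a relevant probability is. Our contributions are as follows.

- **One algorithm for all such sets.** For every convex uncertainty set that respects data processing, we learn an $\varepsilon$-robust coarse correlated equilibrium (CCE) from $\mathrm{poly}(n,D,H,\log A,1/\varepsilon,1/\kappa)$ episodes (Theorem 2). The result covers all $f$-divergences, and both per-agent and centralized linear games.

- **A characterization of learnability.** Every support-preserving set requires $\widetilde\Omega(1/\kappa)$ episodes (Theorem 3). Such a set is therefore polynomially learnable exactly when $1/\kappa(\eta)$ is polynomially bounded in $1/\eta$ (Corollary 2).

- **An exponential gain for KL.** Here $\kappa(\eta)=\Theta(\eta^2)$, so polynomially many online episodes suffice, whereas a generative model needs exponentially many samples. The usual $\varepsilon^{-2}$ rate is nevertheless impossible (Corollary 1).

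| Data | Work | Model | Uncertainty set | Additional dependence |
|---|---|---|---|---|
| Generative | Wang et al. (2026) | Tabular MDP | KL | $1/p_{\min}$ |
| Online, nominal | He et al. (2025) | Tabular MDP | TV, KL, $\chi^2$ | Visitation ratio; $1/p_{\min}$ for KL |
| Online, nominal | Ghosh et al. (2026) | Game, general function class | TV, KL, $\chi^2$ | Robust decoupling coefficient |
| Online, adversarial | Gai and Shi (2026) | Per-agent linear game | TV | Polynomial in $A$ |
| Online, adversarial | **This work** | Per-agent or centralized linear game | All of Definition 1 | $1/\kappa$, which is $O(H^4/\varepsilon^2)$ for KL |

**Table 1.** The closest existing guarantees. Our exponents are large and unoptimized, and we claim no better rate for TV.

## 2 Related work

**Distributionally robust RL.** Robust dynamic programming, including the KL model, goes back to Iyengar (2005) and Nilim and El Ghaoui (2005). The statistical cost of rare events under nominal sampling is well known (Duchi and Namkoong, 2021; Shi and Chi, 2024). The recent tabular KL bounds of Wang et al. (2026) still depend on $p_{\min}$. Online nominal interaction needs further structural or coverage assumptions (Lu et al., 2024; He et al., 2025). In classification, Głuch and Urbanke (2021) showed that adversarial counterexamples can reduce sample complexity exponentially.

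**Multi-agent RL with function approximation.** Xie et al. (2020) study centralized linear games. Cui et al. (2023) and Wang et al. (2023) introduced per-agent features and explore by replaying earlier policies. Robust counterparts appear in Zheng and Lin (2025), Ghosh et al. (2026) and Gai and Shi (2026). We take the protocol and the roll-in with pessimistic values from the last of these.

We also borrow four tools: learners that report when they are uncertain (Li et al., 2008), generalized linear estimation (Filippi et al., 2010), uncertainty-weighted features (He et al., 2022), and the one-step-back argument for low-rank dynamics (Agarwal et al., 2020).

**Breaking the curse of multiagency in RMGs.** With a generative model and tabular TV sets, Shi et al. (2025) break the curse for fictitious uncertainty sets, and Wang (2026) does so for $(s,\mathbf a)$-rectangular sets. The online result of Ma et al. (2023) assumes an accurate estimator of the robust backup and restricts the size of the uncertainty set. We know of no earlier polynomial guarantee for KL balls around a general linear kernel that avoids instance-dependent assumptions, even for one agent.

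## 3 Problem Formulation

### 3.1 Background: linear Markov games

The game has a standard Borel state space $\mathcal S$, a fixed initial state $s_1$, and finite action sets $\mathcal A_i$ of size at most $A$. Write $\mathcal A=\prod_i\mathcal A_i$. The nominal kernels are $P_h(\cdot\mid s,\mathbf a)$ and the rewards are $r_{i,h}(s,\mathbf a)\in[0,1]$. All functions and selections are Borel.

**Assumption 1.** The learner knows a finite set $\mathcal C\subseteq\mathcal S$ of *core states*, features in $\mathbb R^d$ of norm at most one, and $W\ge1$ such that:

1. For $s\notin\mathcal C$, we have $P_h(\cdot\mid s,\mathbf a)=\phi(s,\mathbf a)^\top\mu_h$ and $r_{i,h}(s,\mathbf a)=\phi(s,\mathbf a)^\top\theta_{i,h}$.
2. For $s\in\mathcal C$ and every $i$, we have $P_h(\cdot\mid s,\mathbf a)=\phi_i(s,a_i)^\top\mu_{i,h}^{s,\mathbf a_{-i}}$ and $r_{i,h}(s,\mathbf a)=\phi_i(s,a_i)^\top\theta_{i,h}^{s,\mathbf a_{-i}}$.

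The unknown vectors and vector measures satisfy $\|\theta\|\le W$ and $\|\mu(B)\|\le W$ for every Borel set $B$. We put $D=d+|\mathcal C|$.

Linear MDPs and centralized linear games have $\mathcal C=\emptyset$. Tabular games have $\mathcal C=\mathcal S$ and $D=|\mathcal S|+A$.

In the per-agent model of Gai and Shi, the kernel and agent $i$'s reward are linear in $\phi_i(s,a_i)\in\mathbb R^{d_0}$ after averaging over any Markov policy of the opponents. We use the normalization $\|\phi_i\|\le1$, $\|\theta\|\le d_0$ and $\|\mu(B)\|\le\sqrt{d_0}$ from their analysis. The next lemma is essentially an observation of Wang et al. (2023, Appendix D).

**Lemma 1.** Every such per-agent linear game satisfies Assumption 1 with $D\le2nd_0$ and $W=\sqrt n\,d_0$.

### 3.2 Distributionally robust linear MGs

**Definition 1 (Uncertainty rule).** A rule assigns to each distribution $P$ on a standard Borel space a set $\mathcal U(P)\ni P$ of distributions on that space, subject to two conditions.

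- **(U1)** If $Q\in\mathcal U(P)$, then $Q\Gamma\in\mathcal U(P\Gamma)$ for every Markov kernel $\Gamma$.
- **(U2)** On a finite space, each $\mathcal U(P)$ is closed and $\{(P,Q):Q\in\mathcal U(P)\}$ is convex.

The rule is *support-preserving* if $Q\ll P$ for all $Q\in\mathcal U(P)$.

Examples include all $f$-divergence and Rényi balls, contamination sets, and the CVaR set $\{Q:Q\le P/\alpha\}$. Wasserstein balls are not covered. Each agent has a known rule $\mathcal U_i$. Write
$$\mathcal R_i(P,V)=\inf_{Q\in\mathcal U_i(P)}QV,\qquad \mathcal T_{i,h}V(s,\mathbf a)=r_{i,h}(s,\mathbf a)+\mathcal R_i\big(P_h(\cdot\mid s,\mathbf a),V\big).$$

**Solution concept.** For a Markov policy $\xi_h(s)\in\Delta(\mathcal A)$, define, with zero terminal values,
$$V^\xi_{i,h}(s)=\mathbb E_{\mathbf a\sim\xi_h(s)}\mathcal T_{i,h}V^\xi_{i,h+1}(s,\mathbf a),\qquad V^{\star,\xi}_{i,h}(s)=\max_{a_i'}\mathbb E_{\mathbf a\sim\xi_h(s)}\mathcal T_{i,h}V^{\star,\xi}_{i,h+1}(s,a_i',\mathbf a_{-i}).$$
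The policy is an *$\varepsilon$-robust CCE* if $V^{\star,\xi}_{i,1}(s_1)-V^\xi_{i,1}(s_1)\le\varepsilon$ for all $i$.

These are the Bellman equations of the $(s,\mathbf a)$-rectangular model (Shi et al., 2024). They are also the recursions that Gai and Shi analyze for fictitious sets, applied to mixtures of deterministic product policies. Our output is therefore an equilibrium in both senses.

**Two parameters of a rule.** We drop the agent index and set
$$g(p)=\max\{q:\mathrm{Ber}(q)\in\mathcal U(\mathrm{Ber}(p))\},\qquad \ell(p)=\tfrac12\big(p+g(p)\big).$$
Both functions are concave, and their derivatives are taken from the left. Let $\omega(t)$ be the supremum of $\mathcal R(P',V)-\mathcal R(P,V)$ over finite spaces, functions $0\le V\le1$, and pairs with $\mathrm{TV}(P,P')\le t$. For $\eta\in(0,1)$, define
$$\gamma(\eta)=\sup\{t\in[0,1]:\omega(t)\le\eta\},\qquad \kappa(\eta)=\inf\{p\,\ell'(p):p\in(0,1],\ p\ge\gamma(\eta)\}.$$
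Thus $\gamma(\eta)$ is the smallest nominal probability that matters at accuracy $\eta$. For support-preserving rules, Lemma 4 gives $\omega=g$, so $\kappa$ agrees with the formula in the introduction.

For a fixed nontrivial radius and small $\eta$, the standard examples are as follows.

| Rule | $\gamma(\eta)$ | $\kappa(\eta)$ |
|---|---|---|
| TV | $\Theta(\eta)$ | $\Theta(\eta)$ |
| $\chi^2$ | $\Theta(\eta^2)$ | $\Theta(\eta)$ |
| KL | $e^{-\Theta(1/\eta)}$ | $\Theta(\eta^2)$ |
| CVaR at level $\alpha$ | $\alpha\eta$ | $\Theta(\min\{\alpha,\eta\})$ |
| TV restricted to the nominal support | $0$ | $0$ |

**Notation.** Given $\varepsilon,\delta\in(0,1)$, set $\eta=1/\lceil25H^2/\varepsilon\rceil$. Write $\gamma_i=\gamma_i(\eta)$, $\gamma=\min_i\gamma_i$ and $\kappa=\min_i\kappa_i(\eta)$. For a large absolute constant $c_0$, let
$$L=\log\frac{2W}{\eta\gamma},\qquad \iota=c_0\log\frac{nDHLA}{\kappa\eta\delta},\qquad m=\frac3\eta,$$
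$$R=\lceil6dL\rceil,\qquad J=\Big\lceil\frac{32R^2\iota}{\kappa^2\eta^2}\Big\rceil,\qquad K=\Big\lceil\frac{8\iota}{\eta^2}\Big\rceil.$$
The notation $\widetilde O$ hides powers of $\iota$ and $\log W$.

## 4 Robust Linear MGs with a Generative Model

A generative model returns the rewards and a nominal next state at any requested $(h,s,\mathbf a)$. This setting provides our baseline and introduces three modules needed online. In this section, $\kappa$ is replaced by $\gamma$ in all parameters.

### 4.1 Algorithm Design

**Estimating a probability to relative error.** A *predictor* estimates $p(\phi)=\phi^\top w\in[0,1]$, where $\|\phi\|\le1$ and $\|w\|\le W$. It has a concave nondecreasing link $\ell:[0,1]\to[0,1]$ and a floor $\gamma'\in[\gamma,1]$, with $p\ell'(p)\ge\kappa$ on $[\gamma',1]$. A *label* at $\phi$ is a fresh random variable in $[0,1]$ with mean $\ell(p(\phi))$.

The predictor starts from $\widehat w=0$ and $\Lambda=I/(4W^2)$. Let $\widehat p(\phi)$ be $\phi^\top\widehat w$ clipped to $[0,1]$, and let $b(\phi)=\|\phi\|_{\Lambda^{-1}}$. The predictor is *confident* at $\phi$ if
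$$b(\phi)\le\eta\big(\widehat p(\phi)+\gamma'\big).$$

An *update* uses $J$ labeled features $(\phi_j,y_j)$ at which it is not confident. With $b_j=b(\phi_j)$, the new estimate $\widehat w^+$ minimizes the convex function
$$\Psi(v)=\frac12\|v-\widehat w\|_\Lambda^2+\frac{2}{\kappa\eta J}\sum_{j=1}^J\frac1{b_j}\int_0^{\phi_j^\top v}(\ell(u)-y_j)\,du$$
over $\mathcal K=\{v:\|v-\widehat w\|_\Lambda\le1,\ \phi_j^\top v\in[0,1]\text{ for all }j\}$. The new matrix is
$$\Lambda^+=\Lambda+\frac1J\sum_j\frac{\phi_j\phi_j^\top}{b_j^2}.$$

**Lemma 2.** A predictor is updated at most $R$ times. Outside an event of conditional probability at most $2e^{-\iota}$ per update, every update is feasible and $|\widehat p(\phi)-p(\phi)|\le b(\phi)$ for all features at all times.

**Estimating the robust Q-functions.** Fix $i$, $h$, and two functions $\overline V_{i,h+1},\underline V_{i,h+1}$ with values in $\{0,\eta H,\dots,H\}$. Put
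$$\overline q_i=\mathcal T_{i,h}\overline V_{i,h+1},\qquad \underline q_i=\mathcal T_{i,h}\underline V_{i,h+1}.$$
An *estimator* for this pair consists of at most $m$ predictors.

- One predicts the reward, with the identity link and floor $1$.
- For each of the two functions $V$ and each nonmaximal value $v$ in its range, one predicts the nominal probability of $B=\{V\le v\}$, with floor $\gamma_i$. With a generative model, the link is the identity and the label is $\mathbf 1\{s'\in B\}$.

Define a distribution function on the range of $V$ by $\widehat F(v)=\max_{v'\le v}\widehat p_{v'}$ and $\widehat F(\max V)=1$. The estimate of $\mathcal T_{i,h}V$ is the predicted reward plus $\mathcal R_i(\widehat F,\mathrm{id})$. Denote the two estimates by $\overline Q_i$ and $\underline Q_i$. They lie in $[0,2H]$. A feature is *resolved* if all the predictors are confident at it.

**Lemma 3.** When the conclusion of Lemma 2 holds, $|\overline Q_i-\overline q_i|$ and $|\underline Q_i-\underline q_i|$ are at most $4\eta H$ at every resolved feature.

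**Computing local equilibria.** Each agent uses one estimator for all non-core states at step $h$. At such a state, let $\xi_h(s)$ be a CCE of the normal-form game with payoffs $\overline Q_i(s,\cdot)$. Let $\overline v_i$ and $\underline v_i$ be the means of $\overline Q_i$ and $\underline Q_i$ under $\xi_h(s)$.

To *solve a core state* $s$, we run $K$ rounds. In round $k$:

1. Each agent independently draws $a_i^k$ from its exponential-weights distribution.
2. Each agent starts a fresh estimator for the local model $a_i\mapsto(s,a_i,\mathbf a^k_{-i})$. While some predictor is not confident at some $a_i$, it collects $J$ labels there and updates that predictor.
3. Each agent feeds the resulting vector $\overline Q_i^k(\cdot)$ to exponential weights.

Then $\xi_h(s)$ is uniform over $\mathbf a^1,\dots,\mathbf a^K$. The numbers $\overline v_i$ and $\underline v_i$ are the averages of $\overline Q_i^k(a_i^k)$ and $\underline Q_i^k(a_i^k)$.

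For both kinds of state, we set
$$\overline V_{i,h}(s)=\mathrm{up}(\overline v_i+5\eta H),\qquad \underline V_{i,h}(s)=\mathrm{down}(\underline v_i-5\eta H).\tag{1}$$
Here $\mathrm{up}$ and $\mathrm{down}$ round to a multiple of $\eta H$ and then clip to $[0,H]$.

> **Algorithm 1 (Generative model).** Start from zero terminal values. For $h=H,\dots,1$, update the non-core estimators until all non-core pairs $(s,\mathbf a)$ are resolved. Then solve every core state and apply (1). Output $\xi$.

### 4.2 Theoretical Guarantees

**Theorem 1 (Generative baseline).** If $\gamma>0$, Algorithm 1 returns an $\varepsilon$-robust CCE with probability at least $1-\delta$ from $\widetilde O(nD^4H^{11}\gamma^{-2}\varepsilon^{-5})$ samples.

Conversely, fix a support-preserving rule and $\varepsilon<1/3$. Success with probability $3/4$ requires at least $1/(4\gamma(3\varepsilon))$ samples, already with one agent, three states and two actions.

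The lower bound is the familiar rare-event argument. For KL it is exponential in $1/\varepsilon$, so it rules out any method that estimates the model from nominal transitions alone.

## 5 Robust Linear MGs with an Online Adversarial Environment

### 5.1 Interactive Data Collection

We use the protocol of Gai and Shi (2026, Definition 1), with their TV ball replaced by $\mathcal U_i$.

**Definition 2 (Adversarial episode).** Before an episode, the learner names an agent $i$ and a Markov joint policy. For each step it either requests a nominal transition or supplies a finite-valued *input* $V:\mathcal S\to[0,H]$. The episode starts at $s_1$, and the learner observes all states, actions and rewards. At a step with input $V$, the next state is drawn from a minimizer of $QV$ over $\mathcal U_i(P_h(\cdot\mid s_h,\mathbf a_h))$. Ties are broken in a fixed way that the learner need not know.

As in their algorithm, each of our episodes uses adversarial steps followed by at most one nominal step.

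**Adversarial labels.** To label a sublevel set $B$, we toss a fair coin between a nominal transition and the input $1-\mathbf 1_B$. We report $\mathbf 1\{s_{h+1}\in B\}$. By Lemma 4, its mean is $\ell_i(P_h(B\mid s_h,\mathbf a_h))$. The modules of Section 4 therefore apply with the link $\ell_i$ and the true parameter $\kappa$.

**Challenges.** The learner can no longer request a label at an unresolved state, and it may never see a non-core state twice. Moreover, confidence is relative to the probability being predicted, so the unresolved states depend on the continuation values. In a general-sum game these values change non-monotonically when the equilibrium is recomputed. Progress made by one estimator therefore need not carry over to the next.

### 5.2 Algorithm Design

We separate exploration into a cover, whose definition does not involve the current values, and a search that does. Set
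$$T=\lceil32DL/\eta\rceil,\qquad M=\lceil128T^2\iota\rceil,\qquad N=4Tm^2J/\eta,\qquad \lambda_i=\gamma_i^2/(4W^2).$$

**Building a cover.** Define $\psi(s,\mathbf a)\in\mathbb R^D$ to be $(\phi(s,\mathbf a),0)$ off the core and $(0,e_s)$ on it. Agent $i$ keeps matrices $\Sigma_{i,h}$, initially $\lambda_iI$. A state is *covered* for $(i,h)$ if
$$\max_{\mathbf a}\|\psi(s,\mathbf a)\|_{\Sigma_{i,h}^{-1}}\le1.$$

The agent also keeps a list of *probes*, initially empty. A probe stores a policy $\xi$, pessimistic values $\underline V_i$, and a copy of the agent's matrices. To run it to step $h$, we play $\xi$ against agent $i$'s adversary with inputs $\underline V_{i,2},\dots,\underline V_{i,h}$. We then choose $\mathbf a_h$ to maximize $\|\psi(s_h,\cdot)\|_{\Sigma_{i,h}^{-1}}$, using the stored matrix.

Only agents for whom a core state is covered take part in solving it. The others play a fixed action. To obtain a label there, agent $i$ runs uniformly random probes from its list until one reaches the state, and plays the requested joint action. It makes at most $\lceil2T\iota\rceil$ attempts per label.

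**Directing the adversary to unresolved states.** Let $E_{i,h}$ be the set of non-core states at which agent $i$'s current estimator has an unresolved joint action. A state is *good* for $(i,h)$ if it is covered and lies outside $E_{i,h}$. Otherwise it is *bad*.

> **Algorithm 2: Search$(i,h)$, for $h\ge2$.** Return if $E_{i,h}$ or agent $i$'s list is empty. Otherwise run $N$ independent episodes as follows.
>
> 1. Choose uniformly one of agent $i$'s probes and one of its non-core predictors for step $h$.
> 2. Run the probe to step $h-1$. If $s_{h-1}\in\mathcal C$, draw $\mathbf a_{h-1}$ from the current $\xi_{h-1}(s_{h-1})$ instead.
> 3. Draw $s_h$ using the input $1-\mathbf 1_{E_{i,h}}$.
> 4. If $s_h\notin\mathcal C$ and the chosen predictor is not confident at some $(s_h,\mathbf a)$, play the first such $\mathbf a$ and collect a label for that predictor.
>
> Afterwards, if some predictor received at least $J$ labels, update the first such predictor with its first $J$ labels.

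> **Algorithm 3 (Online learning).** Repeat the following round.
>
> 1. Set the terminal values to zero and solve the core states of step $H$.
> 2. For $h=H,\dots,1$:
>    - **(a)** Start fresh non-core estimators for step $h$. If $h=1$, update them with labels drawn at $s_1$ until $s_1\notin E_{i,1}$ for all $i$.
>    - **(b)** Compute $\xi_h$ at non-core states. For each $i$, define $(\overline V_{i,h},\underline V_{i,h})$ by (1) at good states and as $(H,0)$ at bad states.
>    - **(c)** If $h\ge2$, solve the core states of step $h-1$ with these values. Then run Search$(i,h)$ for each $i$. As soon as a search updates a predictor, return to (b).
> 3. If $\overline V_{i,1}(s_1)-\underline V_{i,1}(s_1)\le\varepsilon$ for all $i$, output $\xi$.
> 4. Otherwise choose an agent $i$ with a larger gap, and add the current $(\xi,\underline V_i,\Sigma_i)$ to its list. For each $h$, run this probe $M$ times to step $h$. Add to $\Sigma_{i,h}$ the empirical mean of $xx^\top$, where
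> $$x=\psi(s_h,\mathbf a_h)\Big/\max\Big\{1,\|\psi(s_h,\mathbf a_h)\|_{\Sigma_{i,h}^{-1}}\Big\}\tag{2}$$
> is computed with the stored matrix.
>
> Declare failure if an update is infeasible, a label request runs out of attempts, or a list reaches length $T$.

### 5.3 Theoretical Guarantees

**Theorem 2 (Upper bound).** Consider a game satisfying Assumption 1, with any uncertainty rules for which $\kappa>0$. With probability at least $1-\delta$, Algorithm 3 outputs a Markov $\varepsilon$-robust CCE. It uses at most
$$\widetilde O\!\left(\frac{n^3D^7H^{17}L^6}{\kappa^2\varepsilon^8}\right)$$
episodes, and $L\le\log(2W/\eta)+1/\kappa$.

The adversary need not be exact. If every transition is within TV distance $\zeta$ of its prescribed law, a coupling increases the failure probability by at most $H\zeta$ times the number of episodes.

**Theorem 3 (Lower bound).** Fix a support-preserving rule, $\varepsilon<1/3$ and an integer $k\ge1$. There is a family of linear instances with $n=1$, $H=2$, $A=2^k$, $D=2k+2$ and $W=\sqrt D$ with the following property. Any algorithm that succeeds on each instance with probability $3/4$ within $N_0$ adversarial episodes satisfies
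$$N_0+1\ge\frac18\min\Big\{2^k,\ \frac1{k\,\kappa(3\varepsilon)}\Big\}.$$

Taking $k$ of order $\log(1/\kappa(3\varepsilon))$ gives the lower bound $\widetilde\Omega(1/\kappa(3\varepsilon))$.

**Corollary 1 (KL sets).** Fix a KL radius $\sigma>0$, and let constants depend on $\sigma$.

1. $\widetilde O(n^3D^7H^{37}\varepsilon^{-18})$ adversarial episodes suffice.
2. A generative model requires at least $\frac14e^{\sigma/(3\varepsilon)}$ samples for $\varepsilon<1/3$.
3. For small $\varepsilon$, $\Omega(\varepsilon^{-3}/\log^2(1/\varepsilon))$ adversarial episodes are necessary, even when $D$ and $\log A$ are $O(\log(1/\varepsilon))$.

Call a rule *polynomially learnable* if, whenever all agents use it, an $\varepsilon$-robust CCE can be found with probability $3/4$ from $\mathrm{poly}(n,D,H,\log W,\log A,1/\varepsilon)$ samples.

**Corollary 2 (Characterization).** A support-preserving rule is polynomially learnable:

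- from adversarial episodes if and only if $\kappa(\eta)\ge\eta^c$ for some $c$ and all small $\eta$;
- from a generative model if and only if $\gamma(\eta)\ge\eta^c$ for some $c$ and all small $\eta$.

In particular, consider an $f$-divergence ball of positive radius. Let $f:[0,\infty)\to\mathbb R$ be continuous and convex, with $f(1)=0$ and $f(x)/x\to\infty$. Suppose $f$ is definable in the real exponential field, as is any finite piecewise formula in arithmetic operations, powers, $\exp$ and $\log$. Then the two conditions become, respectively,
$$f(x)\ge x(\log x)^a\qquad\text{and}\qquad f(x)\ge x^{1+a},$$
each for some $a>0$ and all large $x$.

Thus $\chi^2$ is polynomially learnable in both settings, and KL only with an adversary. A divergence growing like $x\log\log x$ is polynomially learnable in neither.

> **Technical contributions.**
>
> - **Relative error at logarithmic cost.** Dividing each feature by its confidence width makes the regression well conditioned at every probability scale. Each update doubles a determinant, so $\gamma$ enters only through $\log(1/\gamma)$.
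> - **A cover valid for every target set.** Clipping in (2), together with concavity of $g$, gives a transfer inequality (Lemma 7). If the adversary rarely reaches a set from the probes, it rarely reaches that set from *any* covered state. This holds for all sets simultaneously, so it survives changes of equilibrium.

## 6 Conclusion

For support-preserving uncertainty sets, one scalar function decides whether robust linear Markov games are polynomially learnable from an adversarial environment. The learnable sets include KL balls, which are beyond the reach of nominal sampling.

Our guarantees concern sample complexity under exact linearity, and we do not bound regret or running time. The optimal exponents remain open. The lower bound uses a large action set, so the threshold may change if polynomial dependence on $A$ is allowed.

## Appendix A. Preliminaries

We use two standard results.

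- **Vector concentration** (Pinelis, 1994). Let $Z_1,\dots,Z_J$ be independent mean-zero vectors in a Hilbert space, with $\|Z_j\|\le c$. With probability at least $1-2e^{-\iota}$, their average has norm at most $c\sqrt{2\iota/J}$.
- **Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With the standard learning rate, the mixed strategies have regret at most $c\sqrt{(K/2)\log A}$ on any $K$ payoff vectors in $[0,c]^A$.

### A.1 Proof of Lemma 1

Let $\mathcal F_i$ be the space of functions $\phi_i(\cdot,\cdot)^\top w$. Let $\mathcal C_i$ consist of the states $s$ for which some nonzero member of $\mathcal F_i$ vanishes outside $\{s\}\times\mathcal A_i$. Nonzero functions with disjoint supports are linearly independent, so $|\mathcal C_i|\le d_0$. Put $\mathcal C=\bigcup_i\mathcal C_i$. This set is determined by the features.

Fix $s\notin\mathcal C$. Compare a constant policy of agent $i$'s opponents with a modification at $s$ alone. The resulting changes in $P_h(B\mid\cdot)$ and $r_{i,h}$ belong to $\mathcal F_i$ and vanish away from $s$. They are therefore zero.

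Off the core, the parameters of one constant policy thus describe all opponent actions. Part 1 of Assumption 1 follows with $\phi(s,\mathbf a)=n^{-1/2}(\phi_i(s,a_i))_{i\le n}$. Part 2 follows by taking constant opponent policies and padding the features with zeros. ∎

### A.2 Properties of uncertainty rules

**Lemma 4.** Fix a rule and $\eta\in(0,1)$, and write $\gamma=\gamma(\eta)$ and $\kappa=\kappa(\eta)$.

- **(a)** The function $g$ is concave and nondecreasing. If $V$ has finite range, then $\mathcal R(P,V)$ is attained and equals $\mathcal R(P\circ V^{-1},\mathrm{id})$, computed on that range. For nonempty $B$, $\max_{Q\in\mathcal U(P)}Q(B)=g(P(B))$.
- **(b)** We have $g-g(0)\le\omega\le g$ and $\omega(\gamma)\le\eta$.
- **(c)** We have $\gamma/2\le\kappa\le1$ and $\log(1/\gamma)\le1/\kappa$.
- **(d)** Let $F,F'$ be distribution functions on a finite subset of $[0,H]$. If $F'\ge(1-\eta)F-\gamma$, then $\mathcal R(F',\mathrm{id})\le\mathcal R(F,\mathrm{id})+2\eta H$.

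*Proof.* **(a)** Concavity follows from (U2). Since $g$ attains its maximum at $1$, it is nondecreasing.

By (U1), pushing forward by $V$ maps $\mathcal U(P)$ into $\mathcal U(P\circ V^{-1})$. To see that this map is onto, apply the kernel $v\mapsto P(\cdot\mid V=v)$, using a point mass in $V^{-1}(v)$ when that set is null. Closedness gives attainment. The last claim is the case $V=1-\mathbf 1_B$.

**(b)** Comparing $\mathrm{Ber}(0)$ with $\mathrm{Ber}(t)$ gives $\omega(t)\ge g(t)-g(0)$.

For the upper bound, define a kernel $\Gamma$ as follows. At a point with $P(x)>0$, it jumps with probability $(1-P'(x)/P(x))_+$ to a draw from the normalized measure $(P'-P)_+$. Otherwise it stays put. Then $P\Gamma=P'$, and the jump probability under $P$ is $\mathrm{TV}(P,P')\le t$.

Let $Q\in\mathcal U(P)$. By (U1), the jump probability under $Q$ is at most $g(t)$, and $Q\Gamma\in\mathcal U(P')$. Hence $\omega(t)\le g(t)$.

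Finally, $\mathcal R(\cdot,V)$ is convex by (U2). Replacing $P$ by $cP+(1-c)P'$ shows that $\omega(ct)\ge c\,\omega(t)$ for $0<c<1$. Thus $c\,\omega(\gamma)\le\eta$, and we let $c\to1$.

**(c)** The first claim follows from $\ell'\ge1/2$ and $\ell'(1)\le1$. For the second, integrate $\ell'(p)\ge\kappa/p$ over $(\gamma,1]$.

**(d)** Mix $F$ with weight $\eta$ on the largest point. By convexity, this raises $\mathcal R$ by at most $\eta H$. Next move the lowest $\gamma$ units of mass to the largest point. By (b), this costs at most another $\eta H$.

Below the largest point, the resulting distribution function is $F_2=((1-\eta)F-\gamma)_+\le F'$. Hence $F'$ is the image of $F_2$ under a kernel that never moves mass upward. By (U1), $\mathcal R(F',\mathrm{id})\le\mathcal R(F_2,\mathrm{id})$. ∎

## Appendix B. Proof of the Upper Bound in Theorem 1

Steps 1–4 apply to both algorithms.

### Step 1: Proof of Lemma 2

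**Number of updates.** The increment $X=\Lambda^+-\Lambda$ satisfies $\mathrm{tr}(\Lambda^{-1}X)=1$, so $\det\Lambda^+\ge2\det\Lambda$. Since $b_j>\eta\gamma$, we also have $\mathrm{tr}X\le(\eta\gamma)^{-2}$. After $r$ updates, the AM–GM inequality gives, with $y=r/d$,
$$y\log2\le\log(1+e^{2L}y)\le2L+\log(1+y).$$
If $y\ge6L$, then $y\ge6$ and each term on the right is at most $y/3$. This contradicts $\log2>2/3$. Hence $r\le R$.

**Accuracy.** We show inductively that $\|\widehat w-w\|_\Lambda\le\frac12+\frac r{2R}$ after $r$ updates. This holds initially, and it implies $w\in\mathcal K$ at the next update.

For $v\in\mathcal K$, we have
$$0\le\phi_j^\top v\le u_j:=\min\{1,\widehat p(\phi_j)+b_j+\gamma'\}.$$
Here $u_j\ge\gamma'$, and non-confidence gives $u_j\le2b_j/\eta$. By concavity, every difference quotient of $\ell$ on $[0,u_j]$ is at least $\kappa/u_j\ge\kappa\eta/(2b_j)$. Consequently, $\Psi$ is $1$-strongly convex on $\mathcal K$ in the norm $\|\cdot\|_{\Lambda^+}$.

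A subgradient of $\Psi$ at $w$ is
$$G=\Lambda(w-\widehat w)+\frac2{\kappa\eta J}\sum_j\big(\ell(\phi_j^\top w)-y_j\big)\frac{\phi_j}{b_j}.$$
Strong convexity and optimality give $\|\widehat w^+-w\|_{\Lambda^+}^2\le G^\top(w-\widehat w^+)$.

Given the features, the summands in $G$ are independent and centered, with $\Lambda^{-1}$-norm at most one. Since $\Lambda^+\succeq\Lambda$, vector concentration yields
$$\|\widehat w^+-w\|_{\Lambda^+}\le\|G\|_{\Lambda^{-1}}\le\|\widehat w-w\|_\Lambda+\frac2{\kappa\eta}\sqrt{\frac{2\iota}J}\le\|\widehat w-w\|_\Lambda+\frac1{2R}.$$
Thus $\|\widehat w-w\|_\Lambda\le1$ throughout. Cauchy–Schwarz finishes the proof. ∎

### Step 2: Proof of Lemma 3

The reward error is at most $2\eta$. Each sublevel probability satisfies $|\widehat p-p|\le\eta(\widehat p+\gamma_i)$, so
$$p\ge(1-\eta)\widehat p-\gamma_i,\qquad \widehat p\ge(1-\eta)p-\gamma_i.$$
The true distribution function $F$ is nondecreasing. Both inequalities therefore remain valid for $F$ and the running maximum $\widehat F$. Lemma 4(a) and (d), applied in both directions, bound the continuation error by $2\eta H$. ∎

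### Step 3: Local equilibria

Call $(h,s)$ *accurate for $i$* if, with expectations over $\mathbf a\sim\xi_h(s)$,
$$\max_{a_i'}\mathbb E\,\overline q_i(s,a_i',\mathbf a_{-i})\le\overline v_i+5\eta H,\qquad |\overline v_i-\mathbb E\overline q_i|\le5\eta H,\qquad |\underline v_i-\mathbb E\underline q_i|\le5\eta H.\tag{3}$$

**Lemma 5.** Suppose the conclusions of Lemma 2 hold. A non-core state is accurate for $i$ if agent $i$ has resolved all its joint actions. A solved core state is accurate for each participating agent, outside an event of conditional probability at most $e^{-\iota}$ per agent.

*Proof.* The first claim follows from Lemma 3 and the CCE property. It requires no accuracy from the other agents.

At a core state, $\overline Q_i^k(\cdot)$ depends on $\mathbf a_{-i}^k$ and on fresh labels. It is therefore independent of $a_i^k$, given the earlier rounds. The exponential-weights bound and the Azuma–Hoeffding inequality bound the average realized regret by
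$$2H\sqrt{\frac{\log A}{2K}}+2H\sqrt{\frac{\iota}{2K}}\le\eta H.$$
Lemma 3 now gives (3). ∎

### Step 4: Optimism and pessimism

**Lemma 6.** Suppose every good state is accurate for $i$. Then $\overline V_{i,h}\ge V_{i,h}^{\star,\xi}$ and $\underline V_{i,h}\le V_{i,h}^\xi$. Moreover,
$$\overline V_{i,1}(s_1)-\underline V_{i,1}(s_1)\le22\eta H^2+H\Pr(s_h\text{ is bad for some }h\le H).\tag{4}$$
The probability refers to playing $\xi$ against agent $i$'s adversary with inputs $\underline V_i$.

*Proof.* The first two inequalities are trivial at bad states. At good states they follow by backward induction from (1), (3) and monotonicity of $\mathcal T_{i,h}$.

This induction also gives $\underline v_i-5\eta H\le V^\xi_{i,h}\le H$, so the lower estimate is never clipped from above. At a good state, (1) and (3) therefore imply
$$\overline V_{i,h}-\underline V_{i,h}\le22\eta H+\mathbb E(\overline q_i-\underline q_i).$$
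Let $P^-$ be the adversary's minimizer for the input $\underline V_{i,h+1}$. It is also feasible in the infimum defining $\overline q_i$. Hence
$$\overline q_i-\underline q_i\le P^-\big(\overline V_{i,h+1}-\underline V_{i,h+1}\big).$$
Iterate until the first bad state, where the gap is $H$. ∎

### Step 5: Summing up

In Algorithm 1, Lemma 5 lets us regard every state as good. The CCE gap is then at most $22\eta H^2\le\varepsilon$. The number of queries is at most
$$H(1+|\mathcal C|K)\,nmRJ=\widetilde O(nD^4H\gamma^{-2}\eta^{-5}).$$
The choice of $\iota$ permits a union bound over all updates and core solutions. The lower bound is proved in Appendix D. ∎

## Appendix C. Proof of Theorem 2

We fix an agent and drop its index. In Steps 1 and 2, $\gamma$ denotes that agent's $\gamma_i$.

### Step 1: Transferring reachability from probes to covered states

Fix $h$. Suppose the list contains $t\le T$ probes, and let $\nu_\tau$ be the law of $(s_h,\mathbf a_h)$ under probe $\tau$. Write $\Sigma_\tau$ for its stored matrix and $x_\tau$ for its clipped feature (2). Let $X_\tau=\mathbb E_{\nu_\tau}x_\tau x_\tau^\top$, and let $\widehat X_\tau$ be its empirical version. The current matrix is
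$$\Sigma=\lambda I+\sum_{\tau\le t}\widehat X_\tau,$$
and $\Sigma\succeq\Sigma_\tau$ for every $\tau$.

Vector concentration in the Frobenius norm gives, with conditional probability at least $1-2e^{-\iota}$,
$$\big\|\Sigma_\tau^{-1/2}(\widehat X_\tau-X_\tau)\Sigma_\tau^{-1/2}\big\|\le2\sqrt{2\iota/M}\le\frac1{4T}.\tag{5}$$

**Lemma 7 (Transfer).** Assume (5) for all probes. If $t=0$, no state is covered. In general, the following hold.

- **(a)** Every covered core state $s$ satisfies $\sum_\tau\nu_\tau(s_h=s)\ge1/2$.
- **(b)** For every covered non-core state $s$, every $\mathbf a$ and every Borel set $E$,
$$g\big(P_h(E\mid s,\mathbf a)\big)\le\max\Big\{g(\gamma),\ 2\sum_\tau\mathbb E_{\nu_\tau}\big[\mathbf 1\{s_h\notin\mathcal C\}\,g(P_h(E\mid s_h,\mathbf a_h))\big]\Big\}.$$

*Proof.* Let $\|u\|\le W$ and $z=\|u\|_\Sigma$. At a covered state, $|\psi^\top u|\le z$. At every state, clipping gives
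$$|x_\tau^\top u|\le\min\{|\psi^\top u|,z\}.\tag{6}$$
If $z\ge\gamma$, then $\lambda\|u\|^2\le z^2/4$. By (5), it follows that
$$\sum_\tau\mathbb E_{\nu_\tau}(x_\tau^\top u)^2\ge z^2-\lambda\|u\|^2-\frac{t}{4T}z^2\ge\frac{z^2}2.\tag{7}$$

For (a), take $u=(0,e_s)$. Then $z\ge1$ and $(x_\tau^\top u)^2\le\mathbf 1\{s_h=s\}$, so (7) proves the claim. A covered non-core state likewise gives $z\ge1$ for $u=(\mu_h(\mathcal S),0)$. In either case (7) forces $t\ge1$.

For (b), take $u=(\mu_h(E),0)$, so that $P_h(E\mid s,\mathbf a)\le z$. If $z<\gamma$, we are done. Otherwise extend $g$ by the value $1$ on $[1,\infty)$. It remains concave, nonnegative and nondecreasing. At a non-core pair, (6) gives
$$g(\psi^\top u)\ge g(|x_\tau^\top u|)\ge\frac{|x_\tau^\top u|}{z}\,g(z)\ge\frac{(x_\tau^\top u)^2}{z^2}\,g(z).$$
At a core pair, $x_\tau^\top u=0$. Taking expectations and using (7) shows that the sum in (b) is at least $g(z)/2$. ∎

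By part (a), a random probe reaches a covered core state with probability at least $1/(2T)$. A label request therefore fails with probability at most $e^{-\iota}$.

### Step 2: Controlling the unresolved states

In Search, the choice of which predictor to update does not depend on the label values. Conditional on everything in its $N$ episodes before the labels are generated, the labels are independent and have the required means. Thus Lemma 2 applies.

**Lemma 8.** Assume (5). Outside an event of conditional probability at most $e^{-\iota}$, a call to Search$(i,h)$ either updates a predictor or ensures that
$$\mathbb E_{\mathbf a\sim\xi_{h-1}(s)}\ \sup_{Q\in\mathcal U(P_{h-1}(\cdot\mid s,\mathbf a))}Q(E_{i,h})\le2\eta\tag{8}$$
for every state $s$ covered at step $h-1$.

*Proof.* Write $E=E_{i,h}$. If $E$ is empty, the claim is trivial. If the list is empty, no state is covered. Otherwise let $\rho$ be the probability that a search episode has $s_h\in E$.

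An episode produces a label with probability at least $\rho/m$. If $\rho>\eta/(2T)$, the expected number of labels is at least $2mJ$. A Chernoff bound then gives at least $mJ$ labels, except with probability $e^{-mJ/4}\le e^{-\iota}$. In that case some predictor is updated.

It remains to treat $\rho\le\eta/(2T)$. Let $\nu_\tau$ denote the probe laws at step $h-1$. By Lemma 4(a),
$$\begin{aligned}\frac\eta2\ge t\rho={}&\sum_\tau\mathbb E_{(s,\mathbf a)\sim\nu_\tau}\big[\mathbf 1\{s\notin\mathcal C\}\,g(P_{h-1}(E\mid s,\mathbf a))\big]\\&+\sum_{s\in\mathcal C}\Big(\sum_\tau\nu_\tau(s)\Big)\,\mathbb E_{\mathbf a\sim\xi_{h-1}(s)}\,g(P_{h-1}(E\mid s,\mathbf a)).\end{aligned}$$
At a covered core state, Lemma 7(a) bounds the left side of (8) by $\eta$. At a covered non-core state, Lemma 7(b) bounds it by $\max\{g(\gamma),\eta\}$.

Finally, $g(0)\le\rho$, because $\rho$ is an average of values of $g$. Lemma 4(b) gives $g(\gamma)\le g(0)+\eta\le2\eta$. ∎

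### Step 3: A large gap forces the cover to grow

Assume that none of the exceptional events above occurs, and consider the end of a round.

The last pass through (b) and (c) at step $h$ made no update. Hence the core solutions at step $h-1$ use the final values at step $h$, and (8) holds for the final policy. By Lemma 5, every good state is accurate. By Lemma 6, any policy that the algorithm outputs is an $\varepsilon$-robust CCE.

Now consider the first bad state on the trajectory in (4). Either it is uncovered, or it lies in $E_{i,h}$ and has a covered predecessor. Here we use $s_1\notin E_{i,1}$. By (8), the second alternative has probability at most $2\eta H$. Therefore
$$\overline V_{i,1}(s_1)-\underline V_{i,1}(s_1)\le24\eta H^2+H\sum_h\Pr(s_h\text{ is uncovered}).$$
Since $\varepsilon\ge25\eta H^2$, every new probe satisfies
$$\sum_h\Pr(s_h\text{ is uncovered})>\eta H.\tag{9}$$

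### Step 4: Bounding the number of probes

A probe chooses the joint action of largest norm. At step $h$, we therefore have
$$\mathrm{tr}(\Sigma_\tau^{-1}X_\tau)\ge\Pr(s_h\text{ is uncovered}).$$
By (5), replacing $X_\tau$ with $\widehat X_\tau$ lowers this trace by at most $D/(4T)\le\eta/2$. The empirical trace is at most one, so the increase in $\log\det\Sigma_{i,h}$ is at least half of it. By (9), each probe raises $\sum_h\log\det\Sigma_{i,h}$ by at least $\eta H/4$.

After $t$ probes, the total increase is at most $HD\log(1+t/(D\lambda))$. Put $y=t\eta/D$. Since $1/(\eta\lambda)\le e^{2L}$, we obtain
$$y/4\le2L+\log(1+y).$$
If $y\ge32L$, the right side is at most $y/16+y/8$, a contradiction. No list therefore reaches length $T$, and the algorithm outputs a policy within $nT$ rounds.

### Step 5: Summing up

The following counts hold deterministically. There are at most $nT$ rounds. Each step of a round makes at most $nmR+1$ passes, because every repeated pass follows an update. A pass uses at most
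$$|\mathcal C|\,K\,n\,mR\,J\,\lceil2T\iota\rceil+nN$$
episodes. The labels at $s_1$ and the matrix estimates contribute lower-order terms. The total is
$$\widetilde O\big(n^3HD\,T^2R^2J\,\eta^{-4}\big)=\widetilde O\big(n^3HD^7L^6\kappa^{-2}\eta^{-8}\big).$$

The exceptional events come from predictor updates, core solutions, label requests, searches and matrix estimates. Each has conditional probability at most $2e^{-\iota}$, provided no earlier one has occurred. Their number is polynomial in $n,D,H,L,1/\kappa,1/\eta$ and $\iota$. For large $c_0$, their total probability is at most $\delta$.

Substituting $\eta=\Theta(\varepsilon/H^2)$ gives the episode bound. The bound on $L$ follows from Lemma 4(c). ∎

## Appendix D. Proofs of the Lower Bounds

### Step 1: The instances

Fix $p\in(0,1]$ with $p\ge\gamma(3\varepsilon)$. The rule is support-preserving, so $g(0)=0$ and $\omega=g$. Continuity of $g$ on $(0,1)$ gives $g(p)\ge3\varepsilon$. Assume for now that $kp\le1$.

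The states are $s_1$ and two absorbing states, $\mathsf{lose}$ and $\mathsf{win}$. The reward is one at $\mathsf{win}$ and zero elsewhere. The action set is $\{0,1\}^k$. For a hidden action $a^\circ$, put
$$P_1(\mathsf{lose}\mid s_1,a)=p\,\|a-a^\circ\|_1,$$
with the remaining mass on $\mathsf{win}$.

This instance is linear. Take $\phi(s_1,a)=\frac1k\sum_je_{j,a_j}$, and give each absorbing state its own coordinate. Row $(j,b)$ of $\mu$ puts mass $kp\,\mathbf 1\{b\ne a_j^\circ\}$ on $\mathsf{lose}$ and the rest on $\mathsf{win}$. Thus $\mathcal C=\emptyset$, $D=2k+2$ and $W=\sqrt D$.

The hidden action has robust value $1$. Every other action has robust value at most $1-3\varepsilon$. An $\varepsilon$-optimal policy therefore plays $a^\circ$ with probability at least $2/3$, so its most likely action $\widehat a$ equals $a^\circ$.

### Step 2: The lower bound in Theorem 1

Take $k=1$. Except with probability at most $N_0p$, all of $N_0$ nominal queries at $s_1$ return $\mathsf{win}$, whichever action is hidden. The average success probability is therefore at most $1/2+N_0p$. Hence $N_0\ge1/(4p)$. Let $p\downarrow\gamma(3\varepsilon)$. ∎

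### Step 3: Proof of Theorem 3

The adversary cannot move mass to $s_1$. Let it use the nominal law whenever the input ties $\mathsf{lose}$ and $\mathsf{win}$.

Let $\mathbb P_0$ be the law of the transcript when every action has nominal losing probability $p$. Let $\mathbb P'_{a^\circ}$ be its law in the instance above, modified so that $a^\circ$ also has losing probability $p$.

The original and modified instances agree until $a^\circ$ is first played. They therefore give the same probability to the event that $a^\circ$ is played or equals $\widehat a$. This event contains success. Averaging over $a^\circ$ gives
$$\frac34\le(N_0+1)2^{-k}+\max_{a^\circ}\mathrm{TV}(\mathbb P'_{a^\circ},\mathbb P_0).\tag{10}$$

If the input satisfies $V(\mathsf{lose})<V(\mathsf{win})$, the two losing probabilities differ by at most $g(kp)-g(p)\le kp\,g'(p)$. For every other request, both lie in $[0,kp]$. Coupling episode by episode bounds the TV distance in (10) by $2N_0kp\,\ell'(p)$.

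Write $\kappa_0=\kappa(3\varepsilon)$. If $\kappa_0>0$, choose $p$ with $p\ell'(p)\le\frac32\kappa_0$. Then (10) gives
$$\tfrac34\le(N_0+1)\big(2^{-k}+3k\kappa_0\big),$$
which implies the theorem. If this choice has $kp>1$, then $3k\kappa_0>1$ and the claimed bound is trivial.

If $\kappa_0=0$, choose $p$ with $2kp\ell'(p)\le2^{-k}$. Then $kp\le1$, and (10) gives $N_0+1\ge\frac38\,2^k$. ∎

## Appendix E. Proofs of the Corollaries

### E.1 Proof of Corollary 1

**Step 1: The parameters of a KL ball.** For $0<p<e^{-\sigma}$, the number $q=g(p)\in(p,1)$ solves $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(p))=\sigma$. This equation and implicit differentiation give
$$q\log\frac1p-\log2\le\sigma\le q\log\frac qp,\qquad p\,g'(p)=\frac{q-p}{(1-p)\log\frac{q(1-p)}{p(1-q)}}.\tag{11}$$
In particular,
$$\frac\sigma\eta\le\log\frac1{\gamma(\eta)}\le\frac{1+\sigma}\eta,\qquad p\,g'(p)\le\frac{q^2}\sigma.\tag{12}$$

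Now let $p\ge\gamma(\eta)$, so that $g(p)\ge\eta$. If $p\ge\min\{\eta/2,e^{-2\sigma}/4\}$, use $p\ell'(p)\ge p/2$. Otherwise $p\le q/2$, and (11) gives $q\le1/2$. The logarithm in the denominator is then at most $\log(1/p)\le(1+\sigma)/q$, so $pg'(p)\ge q^2/(2(1+\sigma))$. Hence
$$\kappa(\eta)\ge\min\Big\{\frac{e^{-2\sigma}}8,\ \frac{\eta^2}{4(1+\sigma)}\Big\}.$$
Taking $p=\gamma(\eta)$ in (12) also shows that $\kappa(\eta)=O(\eta^2)$. Parts 1 and 2 now follow from Theorems 2 and 1, respectively.

**Step 2: The cubic lower bound.** Use Appendix D with $q=g(p)=3\varepsilon$ and $k=\lceil4\log_2(1/\varepsilon)\rceil$. By (12), $p\le e^{-\sigma/q}$. For small $\varepsilon$, we therefore have $kp\le1/2$, $q\le1/2$ and $-\log(1-kp)\le\sigma$.

We bound the KL divergence of one episode under $\mathbb P'_{a^\circ}$ from its law under $\mathbb P_0$ by the corresponding $\chi^2$ divergence. There are three cases.

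- If $V(\mathsf{lose})<V(\mathsf{win})$, it is at most $(kp\,g'(p))^2/(q(1-q))\le2k^2q^3/\sigma^2$.
- For a nominal or tied request, it is at most $2k^2p$.
- If $V(\mathsf{lose})>V(\mathsf{win})$, both laws put all their mass on $\mathsf{win}$, so it is zero.

The chain rule, Pinsker's inequality and (10) give
$$\tfrac34\le(N_0+1)\varepsilon^4+\sqrt{N_0k^2\big(q^3/\sigma^2+p\big)}.$$
This proves part 3. ∎

### E.2 Proof of Corollary 2

**Step 1: General rules.** Theorem 1 gives the generative statement. Theorem 2 gives sufficiency for adversarial episodes.

For necessity, apply Theorem 3 with $k=\lceil1/\varepsilon\rceil$. A polynomial algorithm uses $\varepsilon^{-O(1)}$ episodes on these instances, which is eventually less than $2^k/8-1$. Hence $1/\kappa(3\varepsilon)\le\varepsilon^{-O(1)}$.

**Step 2: Relating $\gamma$ to $f$.** Let $\sigma$ be the radius. Subtracting a supporting line at $1$ changes neither the divergence nor the two growth conditions, so assume $f\ge0$. Superlinearity and $pf(g(p)/p)\le\sigma$ imply $g(0+)=g(0)=0$.

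Thus $\gamma=\gamma(\eta)$ satisfies $0<\gamma\le\eta$ and $g(\gamma)=\eta$. The divergence constraint is tight there:
$$\gamma f(\eta/\gamma)+(1-\gamma)f\Big(\frac{1-\eta}{1-\gamma}\Big)=\sigma.$$
The second term tends to zero with $\eta$. For small $\eta$, the number $x_\eta=\eta/\gamma$ therefore satisfies
$$\frac\sigma{2\eta}\le\frac{f(x_\eta)}{x_\eta}\le\frac\sigma\eta.$$
The function $f(x)/x$ is nondecreasing on $[1,\infty)$. Inverting this relation gives two equivalences.

- $1/\gamma(\eta)$ is polynomially bounded in $1/\eta$ exactly when $f(x)\ge x^{1+a}$ eventually, for some $a>0$.
- $\log(1/\gamma(\eta))$ is polynomially bounded in $1/\eta$ exactly when $f(x)\ge x(\log x)^a$ eventually, for some $a>0$.

**Step 3: Relating $\kappa$ to $\gamma$.** Wilkie (1996) proved that every subset of $\mathbb R$ definable in the real exponential field is a finite union of points and intervals. The functions $g$ and $g'$ are definable because $f$ is. Hence, on some interval $(0,p_1)$ with $p_1<1$, the inequality
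$$p\,g'(p)\ge g(p)/\log^2(1/p)$$
either holds everywhere or fails everywhere.

If it fails, then $(\log g)'\le1/(p\log^2(1/p))$. The right side is integrable at zero, which contradicts $g(0+)=0$. The inequality therefore holds. Together with Lemma 4(c), it gives
$$\frac12\min\Big\{p_1,\ \frac\eta{\log^2(1/\gamma(\eta))}\Big\}\le\kappa(\eta)\le\frac1{\log(1/\gamma(\eta))}.$$
Thus $1/\kappa(\eta)$ is polynomially bounded exactly when $\log(1/\gamma(\eta))$ is. Steps 1 and 2 complete the proof. ∎
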